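# How Much Prior Knowledge Does Bandwidth Selection Need?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The bandwidth which minimizes the Integrated Squared Error of a kernel density estimator can be estimated with relative error $n^{-1/10}$. Knowing the density up to scale does not improve this rate, whereas knowing it up to location improves it to $n^{-3/5}$. This paper determines which kinds of prior knowledge help, and by how much. For general models, bandwidth selection is shown to be equivalent to an estimation problem with a nonrandom target. It follows that regular parametric families admit exactly three rates: $n^{-1/10}$, $n^{-1/2}$ and $n^{-3/5}$. For densities with $s>2$ derivatives, the best possible $b$ bits of prior information, $b=o(n^{1/5})$, give the rate
$$n^{-1/10}\{2^{-b}+(b+n^{1/(2s+1)})^{2-s}\}.$$
Complete knowledge of the Mean Integrated Squared Error curve gives the rate $n^{-3/5+5/(4s+2)}$.

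*key words:* bandwidth selection, density estimation, integrated squared error, rates of convergence, side information.

*Subject Classification:* Primary 62G07; secondary 62C20, 62G20.

## 1. Introduction

Let $X_1,\dots,X_n$ be drawn independently from a density $f$, and consider the kernel estimator
$$\hat f_h(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i),\qquad K_h(x)=K(x/h)/h .$$
Its Integrated Squared Error and Mean Integrated Squared Error are
$$\Delta(h,f)=\int(\hat f_h-f)^2,\qquad M(h,f)=E_f\Delta(h,f).$$
Write $\hat h_f$ and $h_f$ for their minimizers over $h>0$. The first is the best bandwidth for the sample actually observed, and the second is the best on average.

For smooth densities, $h_f$ can be estimated with relative error $n^{-1/2}$ (Hall, Sheather, Jones and Marron 1991; Fan and Marron 1992). For $\hat h_f$ the best rate is $n^{-1/10}$ (Hall and Marron 1987a, b). Hall and Marron (1988) examined the effect of parametric knowledge, and found two very different answers. The rate for $\hat h_f$ remains $n^{-1/10}$ in a scale family, but in a location family it is $n^{-3/5}$, which is faster than the parameter itself can be estimated. These examples suggest a general question. *What must be known about $f$ in order to estimate $\hat h_f$ to a given accuracy?* For instance, all members of a location family share the same curve $M(\cdot,f)$. Is it enough to know that curve?

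The closest subsequent work is that of Hall and Johnstone (1992). They showed that estimating $\hat h_f$ is equivalent, to first order, to estimating $\int(f')^2$, and so found the best constant multiplying $n^{-1/10}$. Zhang (2005) gave general information bounds for targets which depend on both the sample and its distribution. These first order theories indicate when the constant vanishes, but they do not give the rate when it does.

Section 2.2 gives an equivalence which remains valid far below the level $n^{-1/10}$. Roughly, $\hat h_f$ can be estimated with relative error $n^{-1/10}r$ if and only if the *function* $f''$ can be estimated with error $r$, and one associated *number* with error $n^{-1/2}r$. The main point is necessity: from any accurate bandwidth selector, although it returns only a scalar, one can reconstruct all of $f''$. This explains the location rate as the product $n^{-1/10}\cdot n^{-1/2}$. Section 2.3 uses the equivalence to classify regular parametric families. Between the two known cases there is exactly one other, and in it $\hat h_f$ is estimated more accurately than $h_f$ whenever the kernel has kurtosis less than 6.

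Section 3 treats nonparametric classes in the presence of side information of arbitrary form. At first, each additional bit of information halves the error. After a number of bits of order $\log n$ the improvement stops, and it does not resume until a power of $n$ bits has been supplied. The level of this plateau is exactly the accuracy attainable when the whole curve $M(\cdot,f)$ is known.

Section 4 contains the proofs.

## 2. Knowledge of a Model

### 2.1 Introduction and Summary

Assume throughout that

(2.1.1) $K$ is a symmetric, compactly supported probability density with two continuous derivatives.

Put $\mu_j=\int x^jK(x)dx$. Let $\|\cdot\|$ be the $L^2$ norm, $\|\cdot\|_s$ the norm of the Sobolev space $H^s$, and $R_j(f)=\|f^{(j)}\|^2$. Fix $s>2$ and $B>0$, let $q=\lceil s\rceil$, and define
$$\mathcal G=\{\text{probability densities } f:\ \|(1+x^2)^qf\|_s\le B\}.$$
A *model* is any subset $\mathcal P$ of $\mathcal G$, and may depend on $n$. A *selector* $\hat h$ is any positive measurable function of $X_1,\dots,X_n$. Its relative error is measured by
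$$e(\hat h,f)=|\log(\hat h/\hat h_f)|.$$
We call $\epsilon_n$ the *optimal rate* if both of the following hold, with suprema taken over the model.

(2.1.2) For each $\eta>0$ there are $C$ and selectors with $\sup_fP_f\{e(\hat h,f)>C\epsilon_n\}\le\eta$ for all large $n$.

(2.1.3) For some $c>0$ and all large $n$, every selector has $\sup_fP_f\{e(\hat h,f)>c\epsilon_n\}>10^{-4}$.

No attempt has been made to optimize the probability in (2.1.3). By Lemma 4.1, the corresponding rate for the relative excess of $\Delta(\hat h,f)$ over its minimum is $\epsilon_n^2$.

The density enters the derivative of $\Delta$ through the operator
$$\Psi_hg\equiv h^{-1}\frac{\partial}{\partial h}(K_h*g)=L_h*g'',\qquad L(x)=\int_{|x|}^\infty yK(y)\,dy .$$
Thus $\Psi_hg$ is a smoothed version of $\mu_2g''$. Write $[f,g]_h=\int f\,\Psi_hg$, a symmetric bilinear form.

### 2.2 An Equivalent Estimation Problem

Consider reporting a function $g\in H^2$ and a number $a$, under the loss
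$$\rho(g,a;f)=\|f''-g''\|+n^{1/2}\,\bigl|a-[f,f-g]_{h_f}\bigr|. \tag{2.2.1}$$
That is, one estimates $f''$, and then estimates the mean of the smoothed error with $n^{1/2}$ times greater precision. In (2.2.1), $n$ and $h_f$ always refer to the original sample size, however many observations are used to construct $(g,a)$.

One direction of the equivalence requires that differences within the model be visible where the data fall: for some $\lambda>0$,
$$\operatorname{Var}_f\{(f''-g'')(X_1)\}\ge\lambda\|f''-g''\|^2\quad\text{for all } f,g\in\mathcal P. \tag{2.2.2}$$

**Theorem 2.2:** *Given $\eta,\lambda>0$, there are $C$ and $n_0$, depending only on $K,s,B,\eta,\lambda$, such that the following hold for all $n\ge n_0$, all $\mathcal P\subset\mathcal G$ and all $r>0$.*

*(a) If an estimator $(\hat g,\hat a)$ based on $\lfloor n/2\rfloor$ observations satisfies $\sup_{\mathcal P}P_f\{\rho(\hat g,\hat a;f)>r\}\le\eta$, then some selector satisfies*
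$$\sup_{\mathcal P}P_f\{e(\hat h,f)>Cn^{-1/10}r\}\le3\eta .$$

*(b) Assume (2.2.2) and $n^{-(s-2)/5}\le r\le1$. If a selector satisfies $\sup_{\mathcal P}P_f\{e(\hat h,f)>n^{-1/10}r\}\le\eta$, then some estimator based on $3n$ observations satisfies*
$$\sup_{\mathcal P}P_f\{\rho(\hat g,\hat a;f)>Cr\}\le700\eta .$$

Theorem 2.2 is proved in Section 4.2.

**Remark 2.2.1:** No convexity or differentiability is required of the model. Condition (2.2.2) holds, for example, if the densities agree outside an interval on which they are uniformly bounded away from zero. It will be verified for every model to which part (b) is applied below.

**Remark 2.2.2:** To prove (b) we run the selector on all the samples obtained by choosing one observation from each of $n$ pairs. Its answers approximate many signed sums of values of $\Psi_hf$, and these determine $f''$ approximately. The pairing is the symmetrization device of Vapnik and Chervonenkis (1971). Reconstruction from approximate random sums appears, in a different setting, in Dinur and Nissim (2003).

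### 2.3 Example: Parametric Families

Let $\mathcal P=\{f_\theta:\theta\in\Theta\}\subset\mathcal G$, where $\Theta$ is a closed Euclidean ball and $s>9/2$. Assume:

(2.3.1) $\theta\mapsto f_\theta$ is one-to-one and continuously differentiable into $H^3$, with injective derivative;

(2.3.2) each $f_\theta$ is positive, and $\|f_\theta^{1/2}-f_{\theta'}^{1/2}\|\le C|\theta-\theta'|$.

**Theorem 2.3:** *Under (2.3.1) and (2.3.2), the optimal rate is*

*(i) $n^{-1/10}$ if $R_1(f_\theta)$ is not constant;*

*(ii) $n^{-1/2}$ if $R_1(f_\theta)$ is constant and $R_2(f_\theta)$ is not;*

*(iii) $n^{-3/5}$ if both are constant.*

*In case (ii), let $f=f_\theta$ be the true density and $g=f_{\hat\theta}$, where $\hat\theta-\theta=O_p(n^{-1/2})$. Then*
$$\log(\hat h_g/\hat h_f)=-\frac{\mu_4}{6\mu_2^2}\,\log(h_g/h_f)+o_p(n^{-1/2}). \tag{2.3.3}$$

Theorem 2.3 is proved in Section 4.3.

**Remark 2.3.1:** Scale families fall under (i) and location families under (iii). The lower bounds in these two cases are essentially Theorems 2.2 and 2.4 of Hall and Marron (1988). Case (ii) complements their scale example, since now the scale is known and the shape is not. It arises from a family in which $R_2^3/R_1^5$ varies, on rescaling each member so that $R_1=1$.

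**Remark 2.3.2:** Formula (2.3.3) applies in particular to an efficient $\hat\theta$. For the triweight kernel, $\mu_4/(6\mu_2^2)=9/22$. So in case (ii) the error in estimating $\hat h_f$ is less than half the error in estimating $h_f$, and the usual ordering of the two targets is reversed.

## 3. Knowledge of Arbitrary Form

### 3.1 Introduction and Summary

Now let $f$ range over all of $\mathcal G$, where $B$ exceeds a constant depending only on $s$. Before the sample is drawn, the statistician is told the value of some function $S(f)=S_n(f)$, and may use a different selector for each value. This provides a way of measuring prior knowledge without specifying its form. Put
$$N=n^{1/(2s+1)} .$$
Section 3.2 treats functions $S$ with finitely many values. Section 3.3 treats the curve $M(\cdot,f)$ and real-valued functionals.

### 3.2 Finitely Many Bits

**Theorem 3.2:** *Let $b=b_n$ be nonnegative integers with $b=o(n^{1/5})$, and put*
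$$\epsilon_n=n^{-1/10}\{2^{-b}+(b+N)^{2-s}\}.$$
*Then (2.1.3) holds for every $S$ with at most $2^b$ values. For each $\eta$, (2.1.2) holds for some such $S$.*

The upper bound is proved in Section 4.4 and the lower bound in Section 4.5.

**Remark 3.2.1:** For example, let $s=5$. The first $(3/11)\log_2n$ bits reduce the error from $n^{-1/10}$ to $n^{-41/110}$. The next $n^{1/11}$ bits, however they are chosen, leave its order unchanged. There is no such plateau for $h_f$, which $b$ bits specify with relative error $O(2^{-b})$.

**Remark 3.2.2:** In the first phase, all but a bounded number of the bits describe a single quadratic functional of $f$. Its leading digits can be estimated from the sample, so only the later digits are supplied. This is the idea of coding with side information at the decoder (Wyner and Ziv 1976).

### 3.3 The Mean Integrated Squared Error Curve

**Theorem 3.3:** *(a) If $S(f)$ is the function $M(\cdot,f)$, the optimal rate is*
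$$n^{-1/10}N^{2-s}=n^{-3/5+5/(4s+2)} .$$
*The same rate is attained when $S(f)$ consists of two suitable continuous real functionals of $f$.*

*(b) Suppose $S(f)$ consists of $M(\cdot,f)$, any $k$ continuous real functionals of $f$, and any $b$ bits, where $k+b=o(n^{1/5})$. Then (2.1.3) holds with $\epsilon_n=n^{-1/10}(k+b+N)^{2-s}$.*

Continuity refers to the norm defining $\mathcal G$. The proof is again divided between Sections 4.4 and 4.5.

**Remark 3.3.1:** The exponent in (a) moves from $1/10$ to $3/5$ as $s$ increases from 2 to infinity. In this sense the fast rate in a location family is accounted for by knowledge of the risk curve, and does not depend on the family being parametric.

**Remark 3.3.2:** Some condition such as continuity is needed in (b), since otherwise one real number could encode $f$. The same convention is used for nonlinear widths by DeVore, Howard and Micchelli (1989).

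## 4. Proofs

### 4.1 Preliminaries

The letters $c$ and $C$ denote positive constants which may change from line to line. All bounds, including those written $O_p$, are uniform in $f\in\mathcal G$, and $n$ is taken to be large. Write $\tilde g(t)=\int e^{itx}g(x)dx$. The class $\mathcal G$ is bounded in $H^s$ and compact in $H^2\cap L^1$. Hence $\|f\|_\infty\le C$ and $\int\min(1,t^4)|\tilde f|^2\ge c$.

Let $D=h\,\partial/\partial h$, and for a function of $u=ht$ write $DG(u)=uG'(u)$. By (2.1.1), $\tilde K$ and all its derivatives are $O(u^{-2})$ at infinity, and $1-\tilde K(u)\ge c\min(1,u^2)$. The operator $\Psi_h$ has Fourier multiplier $-t^2\ell(ht)$, where
$$\ell(u)=-\tilde K'(u)/u=\mu_2-\mu_4u^2/6+O(u^4).$$
Moreover
$$|\ell(u)-\mu_2|\le C\min(1,u^2),\quad |D\ell(u)|\le C\frac{\min(1,u^2)}{1+u^2},\quad|D^2\ell(u)|\le Cu^2 . \tag{4.1.1}$$
By the Cauchy–Schwarz inequality,
$$|D^j[f,v]_h|\le Ch^2\|v''\|,\qquad j=1,2,\quad v\in H^2. \tag{4.1.2}$$

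Let $F_m\psi=m^{-1}\sum_{i\le m}\psi(X_i)$ and $F\psi=\int\psi f$. For every $g\in H^2$,
$$D\Delta(h,g)=D\|\hat f_h\|^2-2h^2F_n\Psi_hg . \tag{4.1.3}$$
For an even continuous $w\in L^2$, define $U_m$ and $V_m$ by
$$U_m(w)=m^{-2}\sum_{i\ne j}w(X_i-X_j)=F(w*f)+2(F_m-F)(w*f)+V_m(w). \tag{4.1.4}$$
If $\bar w$ is the degenerate Hoeffding projection of $w(x-y)$, then
$$V_m(w)=m^{-2}\sum_{i\ne j}\bar w(X_i,X_j)+m^{-1}(F-2F_m)(w*f).$$
Since $E\bar w(X_1,X_2)^2\le\|f\|_\infty\|w\|^2$ and $|w*f|\le\|w\|\|f\|$, it follows that
$$EV_m(w)^2\le Cm^{-2}\|w\|^2. \tag{4.1.5}$$
Suprema over $h$ will be controlled by the following inequality, valid on any interval whose endpoints have ratio at least 2:
$$\sup G^2\le C\int\{G^2+(DG)^2\}\,dh/h. \tag{4.1.6}$$

The first lemma is a uniform version of results in Hall and Marron (1987a, b).

**LEMMA 4.1.** *There is a constant $A$ such that, with $I=[n^{-1/5}/A,\,An^{-1/5}]$, the following hold.*

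*(i) Outside the interior of $I$, $M(\cdot,f)$ exceeds twice its minimum. On $I$, $cn^{-4/5}\le D^2M\le Cn^{-4/5}$. The event $\mathcal E$ that $\Delta(\cdot,f)$ has these two properties has probability tending to one. Also $\sup_I|D^3M|\le Cn^{-4/5}$ and $\sup_I|D^2(\Delta-M)|=O_p(n^{-9/10})$.*

*(ii) With $Z=-n^{1/10}D\Delta(h_f,f)/D^2M(h_f,f)$, we have $EZ^2\le C$ and*
$$n^{1/10}\log(\hat h_f/h_f)=Z+O_p(n^{-1/10}).$$

*(iii) For $n/3\le m\le n$ there is a function $\bar h$ of $m$ observations with $\log(\bar h/h_f)=O_p(n^{-1/10})$.*

PROOF. Put $W=K*K$. Then
$$M=\|K\|^2/(nh)+\|K_h*f-f\|^2-n^{-1}\|K_h*f\|^2,$$
$$\Delta-M=V_n(W_h)+2(F_n-F)\{(W_h-K_h)*f\}+n^{-1}\|K_h*f\|^2 .$$
For $0\le j\le3$ we have $\|D^jW_h\|^2\le C/h$, $|D^j(\tilde K^2-\tilde K)(u)|\le Cu^2$ and $|D^j\tilde K^2|\le C$. So for $h\le1$,
$$E\{D^j(\Delta-M)\}^2\le Cn^{-1}\{(nh)^{-1}+h^4\},\qquad M\asymp(nh)^{-1}+h^4. \tag{4.1.7}$$
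Applying (4.1.6) on dyadic intervals gives
$$E\sup_{h\le1}|\Delta/M-1|^2\le C\sum_{i\ge0}(2^i+n2^{-4i})^{-1}\le Cn^{-1/5}.$$
For $h\ge1$ we have $\|K_h*f-f\|\ge c$, while
$$\sup_{h\ge1}\|\hat f_h-K_h*f\|^2\le C\int(1+t^2)^{-1}|\tilde F_n-\tilde f|^2dt=O_p(n^{-1}),$$
where $\tilde F_n$ is the empirical characteristic function. These bounds give the localization in (i) when $A$ is large.

The functions $u^{-4}D^j(1-\tilde K)^2(u)$, $j\le3$, are bounded and tend to $4^{j-1}\mu_2^2$ at the origin. As $\mathcal G$ is bounded in $H^s$ with $s>2$, it follows that on $I$,
$$D^jM=(-1)^j\|K\|^2/(nh)+4^{j-1}\mu_2^2h^4R_2(f)+o(n^{-4/5}).$$
Together with (4.1.6) and (4.1.7), this proves the rest of (i). Part (ii) follows from (i), (4.1.7) and the mean value theorem applied to $D\Delta$.

For (iii), let $\hat M(h)=\|K\|^2/(nh)+U_m(W_h-2K_h)$. For $j=1,2$ the function $w=D^j(W_h-2K_h)$ satisfies $\|w\|^2\le C/h$ and $\|w*f\|\le Ch^2$. By (4.1.4)–(4.1.6), $\sup_I|D\hat M-DM|=O_p(n^{-9/10})$. Let $\bar h$ minimize $|D\hat M|$ over $I$. Comparison with $h_f$ gives $DM(\bar h,f)=O_p(n^{-9/10})$, and (iii) follows from (i). ∎

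**LEMMA 4.2.** *Fix $C_0$. For $m\ge n/3$ and nonrandom $v\in H^2$,*
$$E\sup\bigl\{|F_m\Psi_hv-[f,v]_{h_f}|^2:\ h\in I,\ |\log(h/h_f)|\le C_0n^{-1/10}\bigr\}\le C\|v''\|^2/n .$$

PROOF. Since $\ell$ and $D\ell$ are bounded, (4.1.6) gives $E\sup_I|(F_m-F)\Psi_hv|^2\le C\|v''\|^2/n$. By (4.1.2), $F\Psi_hv=[f,v]_h$ varies by at most $Cn^{-1/2}\|v''\|$ over the stated range. ∎

### 4.2 Proof of Theorem 2.2

**Part (a).** Split the sample into two parts, each of size at least $\lfloor n/2\rfloor$, and compute the given estimator from each. Let $(g_i,a_i)$ be the estimate obtained from the part which does not contain $X_i$. Define the statistic
$$\xi(h)=D\|\hat f_h\|^2-2h^2n^{-1}\sum_i\{\Psi_hg_i(X_i)+a_i\}.$$
By (4.1.3),
$$\xi(h)-D\Delta(h,f)=2h^2n^{-1}\sum_i\{\Psi_h(f-g_i)(X_i)-a_i\}.$$
Let $I'=\{h\in I:|\log(h/\bar h)|\le C_0n^{-1/10}\}$. By Lemma 4.1, $C_0$ may be chosen so that, with probability at least $1-\eta/2$, $\mathcal E$ holds and $I'$ contains $h_f$ and $\hat h_f$. Both estimates have loss at most $r$ with probability at least $1-2\eta$. Apply Lemma 4.2 and Markov's inequality to each part, conditionally on the other. Then with probability at least $1-3\eta$ the preceding events hold and
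$$\sup_{I'}|\xi-D\Delta(\cdot,f)|\le Cn^{-9/10}r .$$
Let $\hat h$ minimize $|\xi|$ over $I'$. Since $|\xi(\hat h)|\le|\xi(\hat h_f)|$, we obtain $|D\Delta(\hat h,f)|\le2Cn^{-9/10}r$. The lower bound on $D^2\Delta$ now gives (a).

**Part (b).** We may move $\hat h$ to the nearest point of $I$, since on $\mathcal E$ this does not increase its error.

*Step 1: construction of $\hat g$.* Label the first $2n$ observations $X_i^+,X_i^-$, for $1\le i\le n$. Each $\sigma\in\{-1,1\}^n$ determines a sample $(X_1^{\sigma_1},\dots,X_n^{\sigma_n})$ of $n$ independent observations from $f$. In Steps 1–3, the quantities $F_n,\Delta,\hat h,\hat h_f,Z$ are computed from this sample, and so are functions of $\sigma$. Let $P^*$ be the uniform distribution of $\sigma$ with the data held fixed, and let $\|\cdot\|_*$ be the norm of $L^2(P^*)$.

Call $\sigma$ *good* if $\mathcal E$ holds and
$$e(\hat h,f)\le n^{-1/10}r,\qquad|Z|\le C_1,\qquad|n^{1/10}\log(\hat h_f/h_f)-Z|\le n^{-1/20},$$
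$$\Gamma\equiv\int(1+n^{-2/5}t^2)^{-2}|\tilde F_n-\tilde f|^2dt\le C_1n^{-4/5}.$$
Since $E\Gamma\le Cn^{-4/5}$, we can choose $C_1$ so that each fixed $\sigma$ is good with probability at least $1-2\eta$. By Markov's inequality, the event
$$\mathcal A_1=\{P^*(\sigma\text{ is good})\ge299/300\}$$
has probability at least $1-600\eta$.

By Lemma 4.1(i) there is $C_2$ such that $|D\Delta(\hat h,f)|<C_2n^{-9/10}r$ for good $\sigma$. Say that $g\in\mathcal P$ is *accepted* if
$$P^*\{|D\Delta(\hat h,g)|<C_2n^{-9/10}r\}\ge299/300 .$$
This condition does not involve $f$. Let $\hat g$ be the first accepted member of a fixed sequence which is $H^2$-dense in $\mathcal P$, or the first member if none is accepted. On $\mathcal A_1$, $f$ is accepted. The accepted set is relatively open, so $\hat g$ is then accepted too.

*Step 2: a small polynomial.* Work on $\mathcal A_1$, and let $g$ be any accepted density. Put
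$$v=f-g,\qquad\delta=\|v''\|,\qquad\omega^2=\int\min(1,n^{-2/5}t^2)^2\,t^4|\tilde v|^2dt,\qquad\beta=n^{2/5}D[f,v]_{h_f}.$$
None of these depends on $\sigma$. We have $\delta\le C$, and $|\beta|\le C\delta$ by (4.1.2). By (4.1.3), there is a set of good $\sigma$, of $P^*$-probability at least $149/150$, on which
$$|n^{1/2}F_n\Psi_{\hat h}v|\le Cr. \tag{4.2.1}$$

Next we replace $\hat h$ by $h_f$. For good $\sigma$, the quantity $n^{1/10}\log(\hat h/h_f)$ is bounded and lies within $r+n^{-1/20}$ of $Z$. Taylor's formula and (4.1.2) give
$$\bigl|n^{1/2}([f,v]_{\hat h}-[f,v]_{h_f})-\beta Z\bigr|\le C\delta(r+n^{-1/20}).$$
By (4.1.1) and the Cauchy–Schwarz inequality, $\sup_I|(F_n-F)D\Psi_hv|\le C\omega\Gamma^{1/2}$. Hence
$$n^{1/2}|(F_n-F)(\Psi_{\hat h}v-\Psi_{h_f}v)|\le C\omega .$$
Define $\psi=\Psi_{h_f}v$ and
$$Q=n^{1/2}F_n\psi+\beta Z .$$
Combining these bounds with (4.2.1), we have $|Q|\le C(r+\omega+\delta n^{-1/20})$ with $P^*$-probability at least $149/150$.

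Now $Q$ is a polynomial of degree at most two in $\sigma$. Bonami's inequality (O'Donnell 2014, Chapter 9) states that the fourth moment of such a polynomial is at most $81\|Q\|_*^4$. By the Paley–Zygmund inequality, $P^*(|Q|\ge\|Q\|_*/2)\ge1/144$. Since $1/144>1/150$,
$$\|Q\|_*\le C(r+\omega+\delta n^{-1/20}). \tag{4.2.2}$$

*Step 3: the two terms of $Q$ cannot cancel.* We use three further events, none of which depends on $g$.

First, by Lemma 4.1(ii), the event $\mathcal A_2=\{\|Z\|_*\le C\}$ has probability at least $1-\eta$ for a suitable $C$.

Second, let $w=DW_h$ at $h=h_f$. For $i<j$, the coefficient of $\sigma_i\sigma_j$ in $Z$ is a common factor of exact order $n^{-11/10}$ times
$$d_{ij}=w(X_i^+-X_j^+)-w(X_i^+-X_j^-)-w(X_i^--X_j^+)+w(X_i^--X_j^-).$$
The density of $X_1-X_2$ is Lipschitz, uniformly in $f$, and equals $\|f\|^2\ge c$ at zero. Therefore
$$Ed_{12}^2=4Ew(X_1-X_2)^2+O(1)\ge cn^{1/5}.$$
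Also $d_{ij}^2\le Cn^{2/5}$. The average of the $d_{ij}^2$ is a $U$-statistic in the $n$ pairs, so its variance is $O(n^{-1}n^{4/5})$. Consequently $\sum_{i<j}d_{ij}^2\ge cn^{11/5}$ on an event $\mathcal A_3$ whose probability tends to one. The first term of $Q$ has degree at most one, so on $\mathcal A_3$,
$$\|Q\|_*\ge c|\beta|. \tag{4.2.3}$$

Third, $\psi(X_i^+)-\psi(X_i^-)=\int v''\zeta_i$, where
$$\zeta_i(x)=L_{h_f}(X_i^+-x)-L_{h_f}(X_i^--x),\qquad\|\zeta_i\|^2\le Cn^{1/5}.$$
The operator $n^{-1}\sum\zeta_i\otimes\zeta_i$ differs from its mean by $O_p(n^{-3/10})$ in Hilbert–Schmidt norm. So on an event $\mathcal A_4$ whose probability tends to one, simultaneously for all $v\in H^2$,
$$(4n)^{-1}\sum_i\{\psi(X_i^+)-\psi(X_i^-)\}^2\ge\tfrac12\operatorname{Var}_f\psi(X_1)-n^{-1/5}\delta^2 ,$$
where the variance is computed with $\psi$ held fixed. The left side is the $P^*$-variance of $n^{1/2}F_n\psi$. By (4.1.1), $\|\psi-\mu_2v''\|\le C\omega$. Hence (2.2.2) gives $\|n^{1/2}F_n\psi\|_*\ge c\delta-C\omega$, and on $\mathcal A_2\cap\mathcal A_4$,
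$$\|Q\|_*\ge c\delta-C\omega-C|\beta|. \tag{4.2.4}$$

On $\mathcal A_1\cap\dots\cap\mathcal A_4$, inequalities (4.2.2)–(4.2.4) yield $\delta\le C(r+\omega)$. Splitting the integral which defines $\omega$ at $|t|=\kappa n^{1/5}$ gives
$$\omega\le C\kappa^2\delta+C\kappa^{2-s}n^{-(s-2)/5}.$$
Take $\kappa$ to be a small constant, and recall that $r\ge n^{-(s-2)/5}$. We conclude that $\delta\le Cr$. In particular $\|f''-\hat g''\|\le Cr$, except with probability $601\eta+o(1)$.

*Step 4: construction of $\hat a$.* Compute $F_n$, $\Delta$ and $\hat h$ from the last $n$ observations, and put $\hat a=D\Delta(\hat h,\hat g)/(2\hat h^2)$. By (4.1.3),
$$\hat a=F_n\Psi_{\hat h}(f-\hat g)+D\Delta(\hat h,f)/(2\hat h^2).$$
Except with probability $2\eta$, the last term is at most $Cn^{-1/2}r$ in absolute value and $|\log(\hat h/h_f)|\le C_0n^{-1/10}$. Apply Lemma 4.2 conditionally on $\hat g$. Except with a further probability $\eta$, the first term is within $Cn^{-1/2}\|f''-\hat g''\|$ of $[f,f-\hat g]_{h_f}$. Thus $\rho(\hat g,\hat a;f)\le Cr$ except with probability $604\eta+o(1)$, which proves Theorem 2.2. ∎

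We shall need the following consequence for two alternatives.

**LEMMA 4.3.** *Let $\{f_0,f_1\}\subset\mathcal G$ satisfy (2.2.2) and $\|f_1-f_0\|\le n^{-1/2}$. Suppose the two laws of $3n$ observations have total variation distance at most $1/2$. Let $n^{-(s-2)/5}\le r\le1$. If a selector has $P_f\{e(\hat h,f)>n^{-1/10}r\}\le10^{-4}$ for both densities, then*
$$\|f_1''-f_0''\|+n^{1/2}\bigl|[f_0,f_1-f_0]_{h_{f_0}}\bigr|\le Cr .$$

PROOF. By Theorem 2.2(b) and Lemma 4.1(iii), for $i=0,1$ the event
$$\rho(\hat g,\hat a;f_i)\le Cr,\qquad|\log(\bar h/h_{f_i})|\le Cn^{-1/10}$$
has $P_{f_i}$-probability at least $0.8$. By the total variation bound, some outcome lies in both events. Fix such an outcome. The triangle inequality gives $\|f_1''-f_0''\|\le Cr$ and $|\log(h_{f_1}/h_{f_0})|\le Cn^{-1/10}$. At $h=h_{f_0}$, write
$$[f_0,f_1-f_0]_h=[f_1,f_1-\hat g]_h-[f_0,f_0-\hat g]_h-[f_1-f_0,f_1-\hat g]_h .$$
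The first two brackets on the right are within $Cn^{-1/2}r$ of $\hat a$, using (4.1.2) for the first. The third is at most $C\|f_1-f_0\|\,\|f_1''-\hat g''\|\le Cn^{-1/2}r$ in absolute value. ∎

### 4.3 Proof of Theorem 2.3

By (2.3.1), the quotients $(f_\theta-f_{\theta'})/|\theta-\theta'|$ lie in a compact subset of $H^3\setminus\{0\}$. For $v$ in this set and $\theta\in\Theta$, the quantities $\|v''\|$, $\|K*v\|$ and $\operatorname{Var}_{f_\theta}v''(X_1)$ are continuous. They are also positive, because $\tilde K$ has isolated zeros and $f_\theta>0$. They are therefore bounded away from zero and infinity. This proves (2.2.2). It also shows that the minimizer $\hat\theta$ of $\|K*F_m-K*f_\theta\|$, with $m=\lfloor n/2\rfloor$, is uniformly $n^{1/2}$-consistent.

Let $f=f_\theta$ and $g=f_{\theta'}$. Use the identity
$$2[f,f-g]_h=[f,f]_h-[g,g]_h+[f-g,f-g]_h,$$
the expansion of $\ell$, and the bound $\int t^6\bigl||\tilde f|^2-|\tilde g|^2\bigr|dt\le C|\theta-\theta'|$. These give
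$$\begin{aligned}[f,f-g]_h={}&-\frac{\mu_2}{2}\{R_1(f)-R_1(g)\}+\frac{\mu_4h^2}{12}\{R_2(f)-R_2(g)\}\\&+O(h^4|\theta-\theta'|+|\theta-\theta'|^2).\end{aligned} \tag{4.3.1}$$
Let $r_n=1$, $n^{-2/5}$ and $n^{-1/2}$ in cases (i), (ii) and (iii) respectively. By (4.3.1), $\rho(f_{\hat\theta},0;f)=O_p(r_n)$. Theorem 2.2(a) gives the upper bounds.

For the lower bounds, take an interior point $\theta$ and a unit vector $u$. In case (i) choose them so that $R_1$ has a nonzero derivative in the direction $u$, and in case (ii) do the same for $R_2$. Put $\theta'=\theta+c_0n^{-1/2}u$. For small $c_0$, the pair $f_\theta,f_{\theta'}$ satisfies the conditions of Lemma 4.3, by (2.3.1) and (2.3.2). By (4.3.1) and the first paragraph, the left side of that lemma's inequality is at least $cr_n$. Taking $r$ to be a small multiple of $r_n$ proves (2.1.3). This choice of $r$ is permitted because $s>9/2$.

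It remains to prove (2.3.3). Now $g=f_{\hat\theta}$ is as in the theorem, and may depend on the whole sample. Since
$$|\Delta(h,g)^{1/2}-\Delta(h,f)^{1/2}|\le\|f-g\|=O_p(n^{-1/2}),$$
Lemma 4.1(i) shows that $\hat h_g$ is interior to $I$ with probability tending to one. The empirical and true distribution functions differ by $O_p(n^{-1/2})$ in $L^2$, and $\|f'''-g'''\|=O_p(n^{-1/2})$. Integration by parts therefore gives $\sup_I|(F_n-F)\Psi_h(f-g)|=O_p(n^{-1})$. From (4.1.3), (4.3.1) and $D\Delta(\hat h_g,g)=0$,
$$D\Delta(\hat h_g,f)=\tfrac16\mu_4\hat h_g^4\{R_2(g)-R_2(f)\}+O_p(n^{-7/5}).$$
Similarly, from $D(1-\tilde K)^2(u)=\mu_2^2u^4+O(u^6)$ and $DM(h_g,g)=0$,
$$DM(h_g,f)=-\mu_2^2h_g^4\{R_2(g)-R_2(f)\}+O_p(n^{-3/2}).$$
Both right sides are $O_p(n^{-13/10})$. By Lemma 4.1, all four bandwidths are thus $h_f\{1+o_p(1)\}$. The left sides equal $D^2M(h_f,f)\{1+o_p(1)\}$ times $\log(\hat h_g/\hat h_f)$ and $\log(h_g/h_f)$ respectively, and (2.3.3) follows. ∎

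### 4.4 Upper Bounds in Theorems 3.2 and 3.3

The constants in Theorem 2.2(a) do not depend on the model, so it may be applied to every level set of $S$. It suffices to construct $(\hat g,\hat a)$ from $S(f)$ and $m=\lfloor n/2\rfloor$ observations.

*The basic estimator.* Let $\Pi$ be the Fourier multiplier $1(|t|\le N)$, and put $\hat g=\Pi F_m$. Then
$$E\|f''-\hat g''\|^2\le C(N^5/n+N^{4-2s})\le CN^{4-2s}.$$
Let $h_0$ be nonrandom with $|\log(h_0/h_f)|\le n^{-1/10}$. Let $w=(L_{h_0})''$, so that $\Psi_{h_0}g=w*g$. Define
$$\tau=F\{(w-\tfrac12\Pi w)*f\}.$$
Since $[f,\hat g]_{h_0}=F_m(\Pi w*f)$, formula (4.1.4) gives
$$[f,f-\hat g]_{h_0}=\tau-\tfrac12U_m(\Pi w)+\tfrac12V_m(\Pi w).$$
We have $\|\Pi w\|^2\le CN^5$, so (4.1.5) gives $n^{1/2}V_m(\Pi w)=O_p(N^{2-s})$. Suppose that $h_0$ and an approximation $\tau'$ to $\tau$ are available, and put $\hat a=\tau'-\frac12U_m(\Pi w)$. Using (4.1.2) to pass from $h_0$ to $h_f$, we obtain
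$$\rho(\hat g,\hat a;f)\le n^{1/2}|\tau'-\tau|+O_p(N^{2-s}). \tag{4.4.1}$$

*Theorem 3.3(a).* Take $h_0=h_f$ and $\tau'=\tau$. These two numbers are continuous in $f$, because $h_f$ is the unique minimizer over $I$ of a jointly continuous function. Both are determined by $|\tilde f|$. It remains to check that $M(\cdot,f)$ determines $|\tilde f|$.

The curve determines $\|f\|^2$, its limit as $h\to\infty$. Hence it determines
$$M(h,f)-\frac{\|K\|^2}{nh}+\frac{\|f\|^2}{n}=\frac1\pi\int_0^\infty G(ht)|\tilde f(t)|^2dt,\qquad G=(1-\tilde K)^2+\frac{1-\tilde K^2}{n}.$$
Here $0<G(u)\le C\min(1,u^2)$ for $u>0$. Multiply by $h^{-1-z}$, where $0<z<1$, and integrate over $h$. The result is a known positive multiple of $\int_0^\infty t^z|\tilde f|^2dt$. By analyticity and the uniqueness of Mellin transforms, these integrals determine $|\tilde f|$.

*Theorem 3.2 when $b\le N$.* We have $\|w\|^2\le Ch_0^{-5}\le Cn$ and $\|w*f\|\le C$, and the same bounds hold for $\Pi w$. So (4.1.4) and (4.1.5) give
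$$U_m(w-\tfrac12\Pi w)=\tau+O_p(n^{-1/2}). \tag{4.4.2}$$
Let $\Lambda$ be a large power of 2, depending on $\eta$, and let $b'=b-2\log_2\Lambda$. If $b'<0$, the selector $\bar h$ already has the required accuracy. Otherwise put
$$i_1=\lfloor n^{1/10}\log h_f\rfloor,\qquad h_0=\exp(i_1n^{-1/10}),\qquad i_2=\lfloor2^{b'}n^{1/2}\tau\rfloor .$$
Let $S(f)$ consist of $i_1$ modulo $\Lambda$ and $i_2$ modulo $2^{b'}\Lambda$. It takes at most $2^b$ values.

Recover $i_1$ as the member of its residue class nearest to $n^{1/10}\log\bar h$. Then recover $i_2$ as the member of its class nearest to $2^{b'}n^{1/2}U_m(w-\frac12\Pi w)$. By Lemma 4.1(iii) and (4.4.2), the probability of a mistake is as small as we please if $\Lambda$ is large. With $\tau'=2^{-b'}n^{-1/2}i_2$, inequality (4.4.1) gives the required bound.

*Theorem 3.2 when $b>N$.* We use the following entropy bound (Birman and Solomyak 1967; Edmunds and Triebel 1996, Section 3.3). For each integer $y\ge0$, the functions supported in $[-1,1]$ with $\|\cdot\|_s\le1$ can be covered by $2^y$ balls of radius $C(1+y)^{2-s}$ in $H^2$.

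A smooth partition of unity writes $f\in\mathcal G$ as a sum of pieces supported in $[j-1,j+1]$, $j\in\mathbb Z$, with $H^s$ norms at most $C(1+j^2)^{-q}$. Spend $\lfloor b/\{8(1+j^2)\}\rfloor$ bits on the $j$th piece. This uses at most $b/2$ bits, and specifies $g\in H^2$ with
$$\|f''-g''\|\le Cb^{2-s}\sum_j(1+j^2)^{s-2-q}\le Cb^{2-s}.$$
The remaining bits specify a number $a$ within $C2^{-b/2}$ of the bounded quantity $[f,f-g]_{h_f}$. Since $b>N$, it follows that $\rho(g,a;f)\le Cb^{2-s}$. ∎

### 4.5 Lower Bounds in Theorems 3.2 and 3.3

We first prove Theorem 3.3(b), which contains the lower bound in Theorem 3.3(a). We may suppose $k\ge1$. Write $T(f)\in\mathbb R^k$ for the vector of continuous functionals.

*A family with a common risk curve.* Fix a density $f_*$ in the Schwartz class whose Fourier transform is supported in $(-1/3,1/3)$. Let $J=\lceil C_3(k+b+N)\rceil$, where $C_3$ is a large constant. For $\theta=(\theta_{J+1},\dots,\theta_{2J})\in\mathbb R^J$, define
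$$f_\theta=f_*(1+p_\theta),\qquad p_\theta(x)=J^{-s-1/2}\sum_{j=J+1}^{2J}\cos(jx+\theta_j).$$
Then $|p_\theta|\le1/2$ and $\int f_\theta=1$. The integer translates of $\tilde f_*$ have disjoint supports, and the same is true for the transform of $(1+x^2)^qf_*$. It follows that
$$\|(1+x^2)^qf_\theta\|_s^2\le C\Bigl(1+J^{-2s-1}\sum_{j\le2J}j^{2s}\Bigr)\le C,$$
so $f_\theta\in\mathcal G$ when $B$ is large. It also follows that $|\tilde f_\theta|$, and hence $M(\cdot,f_\theta)$, does not depend on $\theta$.

Let $d(\theta,\theta')^2=\sum_j|e^{i\theta_j}-e^{i\theta_j'}|^2$, $p=p_\theta-p_{\theta'}$ and $v=f_*p$. Write $\operatorname{av}$ for the average over a period, so that $\operatorname{av}(p^2)=J^{-2s-1}d^2/2$. Suppose $G$ is a product of one, two or three factors, each being $f_*$ or one of its derivatives. Then $\tilde G$ vanishes at the nonzero integers. So $\int G\chi=\operatorname{av}(\chi)\int G$ for every trigonometric polynomial $\chi$.

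Apply this to $v''=f_*p''+2f_*'p'+f_*''p$, noting that all frequencies of $p$ exceed $J$. We obtain $\int f_*v''=0$ and
$$\|v''\|^2=\{\|f_*\|^2+O(J^{-1})\}\operatorname{av}(p''^2),\qquad\int f_*v''^2=\Bigl\{\int f_*^3+O(J^{-1})\Bigr\}\operatorname{av}(p''^2).$$
Since $f_\theta\ge f_*/2$, variances under $f_\theta$ are at least half those under $f_*$. Hence (2.2.2) holds with a fixed $\lambda$. In addition,
$$\|f_\theta''-f_{\theta'}''\|\ge cJ^{3/2-s}d(\theta,\theta'). \tag{4.5.1}$$
The Kullback–Leibler divergence between the corresponding laws of $3n$ observations is at most
$$3n\int v^2/f_{\theta'}\le6n\operatorname{av}(p^2)\le12nJ^{-2s}\le12J/C_3 . \tag{4.5.2}$$

*A large level set of $S$.* Let $\gamma_J$ be standard Gaussian measure on $\mathbb R^J$. We use the waist inequality of Gromov (2003), in the form of Theorem 1.1 of Klartag (2017). It states that a continuous map $\mathbb R^J\to\mathbb R^k$, where $1\le k\le J$, has a level set $Y$ such that for every $t>0$,
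$$\gamma_J\{\theta:\operatorname{dist}(\theta,Y)\le t\}\ge\gamma_k\{x:|x|\le t\}.$$
Apply this to $\theta\mapsto T(f_\theta)$, with $t=J^{1/2}/4$. The right side is at least $1-16k/J\ge1/2$.

Choose a maximal subset of $Y$ whose points are more than $J^{1/2}/4$ apart in the pseudometric $d$. Since $d$ is at most Euclidean distance, the $d$-balls of radius $J^{1/2}/2$ about these points cover a set of measure at least $1/2$.

For fixed $\theta'$, the summands of $d(\theta,\theta')^2$ are independent under $\gamma_J$. They lie in $[0,4]$ and have means at least $2-2e^{-1/2}>3/4$. By Hoeffding's inequality, each of the balls has measure at most $e^{-J/32}$. There are thus at least $e^{J/32}/2$ points. When $C_3$ is large, at least $2^{-b-1}e^{J/32}\ge e^{J/64}$ of them share the same $b$ bits. Let $\mathcal P$ be the corresponding set of densities. On $\mathcal P$, the whole of $S$ is constant.

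Suppose that some selector has $\sup_{\mathcal P}P_f\{e(\hat h,f)>n^{-1/10}r\}\le10^{-4}$, where $r=c_1J^{2-s}$. This value of $r$ is permitted in Theorem 2.2(b), since $J=o(n^{1/5})$. If $c_1$ is small, that theorem and (4.5.1) yield a rule which identifies each member of $\mathcal P$ from $3n$ observations, with error probability at most $0.07$. But by Fano's inequality and (4.5.2), every rule has maximum error probability at least
$$1-\frac{12J/C_3+\log2}{J/64}\ge\frac12$$
when $C_3$ is large. This contradiction proves Theorem 3.3(b).

*The term $2^{-b}$.* In view of Theorem 3.3(b), only the case $2^{-b}\ge(b+N)^{2-s}$ of Theorem 3.2 remains. Put $\chi(x)=f_*(x)\cos x$. Consider the densities $f_*+t\chi$ at $2^b+1$ equally spaced values of $t$ spanning $[1/4,\,1/4+c_0n^{-1/2}]$. Two of them, $f_0$ and $f_1$, with parameters $t_0<t_1$, have the same value of $S$.

For small $c_0$ this pair satisfies the conditions of Lemma 4.3. Indeed, its chi-squared divergence is at most $2c_0^2/n$. Condition (2.2.2) holds because $f_*$ is analytic, hence positive almost everywhere, and $\chi''$ is not constant. The transforms of $f_*$ and $\chi$ have disjoint supports, so
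$$n^{1/2}\bigl|[f_0,f_1-f_0]_{h_{f_0}}\bigr|=n^{1/2}(t_1-t_0)\,t_0\{\mu_2\|\chi'\|^2+o(1)\}\ge c\,2^{-b}.$$
Take $r$ to be a small multiple of $2^{-b}$, which is permitted since $b+N=o(n^{1/5})$. Lemma 4.3 then gives (2.1.3), and Theorem 3.2 is proved. ∎
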